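\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{On the Tracy--Widom law for the Hadamard and\\ Clarkson--Woodruff sketches in growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching algorithms replace a tall $n\times d$ dataset by $k\ll n$ random linear combinations of its rows. Ahfock, Astle and Richardson showed that the Tracy--Widom law gives the probability that a Gaussian sketch is a subspace embedding. They left open the corresponding limit theorem for the fast sketches used in practice. We prove it for the Hadamard and Clarkson--Woodruff sketches, with $d$ and $k$ growing proportionally, for every dataset whose leverage scores are at most $d^{-2/3-\tau}$ for some fixed $\tau>0$. The result covers both extreme eigenvalues, so it also gives the convergence probability of a sketched iterative solver. For the Hadamard sketch the exponent $2/3$ is optimal. There are datasets with leverage scores of order $d^{-2/3+\tau}$ on which the Tracy--Widom approximation tends to one while the true embedding probability tends to zero.
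\end{abstract}

\section{Introduction}
A sketching algorithm compresses an $n\times d$ dataset $A$ to $SA$, where $S$ is a random $k\times n$ matrix, and then computes with the smaller matrix. Its guarantees usually hold on the event that $S$ nearly preserves lengths in the column space of $A$ \cite{woodruff}. To choose $k$, one would like to know the probability of this event.

The main theorem of Ahfock, Astle and Richardson \cite{aar} expresses this probability asymptotically through the Tracy--Widom law when $S$ is Gaussian. A Gaussian sketch is expensive to apply, and the Hadamard \cite{ailon} and Clarkson--Woodruff \cite{cw} sketches are much faster. For these two, \cite{aar} obtains a limit only with $d$ and $k$ fixed. That paper poses the problem of a Tracy--Widom limit in growing dimension, and suggests that it may be enough for the largest leverage score to tend to zero.

Related work falls into three groups. The bulk spectrum under the Hadamard sketch is studied in \cite{dobriban,lacotte}. Universality and comparison inequalities for random matrices \cite{bvh,tropp26}, and the embedding theorems of \cite{cddr,heidary,yyang}, bound the extreme eigenvalues without identifying their fluctuations. Closest to our problem are the recent Tracy--Widom theorems for sample covariance matrices of independent vectors with concentrated quadratic forms \cite{chenlyu,mfm,qfc}. These cover a dense sketch with independent sign entries. The rows of a Hadamard sketch, however, all share one vector of random signs. They are independent given those signs, but they then take at most $n$ values, and the concentration hypothesis of \cite{mfm} fails when $n$ is polynomial in $d$. The rows of a Clarkson--Woodruff sketch are also dependent.

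Our main result (Theorem \ref{thm:main}) extends the Tracy--Widom approximation to both fast sketches when the leverage scores are at most $d^{-2/3-\tau}$. The dataset is otherwise arbitrary, and $n$ has no upper bound. Theorem \ref{thm:conv} does the same for iterative least squares. Theorem \ref{thm:sharp} shows that the exponent $2/3$ cannot be lowered for the Hadamard sketch, so vanishing leverage scores are not sufficient. Near this threshold the Hadamard sketch can use about $d^{5/3}$ random bits, far fewer than the number of entries of $SA$.

\section{Sketching}
\subsection{Data-oblivious sketches}
We use four distributions for $S$.
\begin{itemize}
\item The Gaussian sketch has independent $N(0,1/k)$ entries.
\item The Rademacher sketch has independent entries $\pm k^{-1/2}$. It serves as an intermediate step in the proofs.
\item The Hadamard sketch is $S=k^{-1/2}\Phi HD$. Here $H$ is an $n\times n$ matrix with entries $\pm1$ and $H^\T H=nI$, the matrix $D$ is diagonal with independent uniform signs, and $\Phi$ samples $k$ rows uniformly with replacement. The data are padded with zero rows if necessary.
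\item The Clarkson--Woodruff sketch has independent columns, each uniform on the $2k$ signed coordinate vectors.
\end{itemize}

\begin{definition}
The matrix $S$ is an $\epsilon$-subspace embedding for $A$ if $\big|\|SAz\|^2-\|Az\|^2\big|\le\epsilon\|Az\|^2$ for every $z\in\mathbb R^d$.
\end{definition}

\subsection{Operating characteristics}
Let $A$ have rank $d$, and let $U$ be its $n\times d$ matrix of left singular vectors, with rows $u_i^\T$. The leverage scores are $\ell_i=\|u_i\|^2$, and they sum to $d$. Put $W=U^\T S^\T SU$ and
\[
P_S(E_1,E_2)=\Pr\big(E_1\le\lambda_{\min}(W),\ \lambda_{\max}(W)\le E_2\big).
\]
The probability of an $\epsilon$-subspace embedding is $\psi(\epsilon)=P_S(1-\epsilon,1+\epsilon)$. The preconditioned least squares iteration
\[
b^{(t+1)}=b^{(t)}+(A^\T S^\T SA)^{-1}A^\T(y-Ab^{(t)})
\]
has an error matrix similar to $I-W^{-1}$. The probability that it converges from every starting value is therefore $\psi_{\rm conv}=\Pr(\lambda_{\min}(W)>1/2)$.

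\section{Gaussian sketch}
All limits are taken in the regime
\begin{equation}\label{eq:regime}
d,k\to\infty,\qquad \alpha:=d/k\to\alpha_0\in(0,1).
\end{equation}
Define
\[
\lambda_\pm=(1\pm\sqrt\alpha)^2,\qquad \nu_\pm=k^{-2/3}\alpha^{-1/6}(1\pm\sqrt\alpha)^{4/3}.
\]
For the Gaussian sketch $W$ is $\mathrm{Wishart}(k,I_d/k)$ for every $A$, and we write $P_G$ for $P_S$. It is known \cite{johnstone,fs,ma} that
\begin{equation}\label{eq:tw}
\frac{\lambda_{\max}(W)-\lambda_+}{\nu_+}\xrightarrow{d}F_1,\qquad
\frac{\lambda_--\lambda_{\min}(W)}{\nu_-}\xrightarrow{d}F_1,
\end{equation}
where $F_1$ is the Tracy--Widom distribution function. Since $\lambda_+-1>1-\lambda_-$, the largest eigenvalue determines the distortion with probability tending to one. This gives the limit in \cite[Theorem 1]{aar}:
\begin{equation}\label{eq:gauss}
\sup_{\epsilon>0}\Big|P_G(1-\epsilon,1+\epsilon)-F_1\Big(\frac{1+\epsilon-\lambda_+}{\nu_+}\Big)\Big|\to0.
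\end{equation}
The refined constants of \cite{ma}, which replace $k,d$ by $k-\frac12,d-\frac12$, give the same limits here and below.

\section{Computationally efficient sketches}
\subsection{Asymptotics}
We make one assumption on the data.

\begin{assumption}\label{ass}
There is a fixed $\tau>0$ such that $\max_i\ell_i\le d^{-2/3-\tau}$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $S$ be a Hadamard or Clarkson--Woodruff sketch. In the regime \eqref{eq:regime}, uniformly over $n$ and over all $n\times d$ matrices $A$ of rank $d$ that satisfy Assumption \ref{ass},
\[
\sup_{\epsilon>0}\Big|\psi(\epsilon)-F_1\Big(\frac{1+\epsilon-\lambda_+}{\nu_+}\Big)\Big|\to0 .
\]
Furthermore, there is $c=c(\tau)>0$ such that, for large $d$ and all $E_1,E_2$,
\begin{equation}\label{eq:sandwich}
P_G(E_1+\eta,E_2-\eta)-d^{-c}\le P_S(E_1,E_2)\le P_G(E_1-\eta,E_2+\eta)+d^{-c},\qquad \eta=d^{-2/3-c}.
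\end{equation}
\end{theorem}

Inequality \eqref{eq:sandwich} compares the joint law of the two extreme eigenvalues with the Wishart law, on a scale finer than their fluctuations. The lower edge gives the convergence probability.

\begin{theorem}\label{thm:conv}
Under the conditions of Theorem \ref{thm:main},
\[
\Big|\psi_{\rm conv}-F_1\Big(\frac{\lambda_--1/2}{\nu_-}\Big)\Big|\to0 .
\]
\end{theorem}

Both theorems are proved in the supplementary material. The framework is Lindeberg replacement for Green functions \cite{chatterjee,taovu,eyy,py}. Placing smooth cutoffs inside the test function follows \cite{taovu}, and carrying the resolvent bounds along the comparison follows \cite{ky}.

Two further ingredients handle the Hadamard sketch. First, we replace one row at a time, interpolating between fresh signs and the shared signs. The resulting error can be bounded using only the orthogonality of the columns of $H$. Second, some sampled rows are strongly correlated or even equal. We show that they form clusters of bounded size, whose effect on the resolvent can be tracked exactly.

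One more randomized transform removes the assumption on the leverage scores.

\begin{corollary}\label{cor}
Let $n\ge d^{5/3+\tau}$, and let $S=k^{-1/2}\Phi HD\cdot n^{-1/2}HD'$, where $D'$ is an independent copy of $D$. The conclusions of Theorems \ref{thm:main} and \ref{thm:conv} hold for every $A$ of rank $d$.
\end{corollary}
\begin{proof}
With probability at least $1-1/n$, the leverage scores of $n^{-1/2}HD'U$ are at most $C(d+\log n)/n$ \cite[Lemma 3.3]{tropp11}. This is less than $d^{-2/3-\tau/2}$ for large $d$. Condition on $D'$ and apply the theorems.
\end{proof}

\subsection{Sharpness of the leverage condition}
Larger leverage scores can move the upper edge by more than the Tracy--Widom scale.

\begin{theorem}\label{thm:sharp}
Fix $\tau\in(0,1/6)$, assume \eqref{eq:regime}, and let $n$ be a power of two with $n\asymp d^{5/3-\tau}$. There are deterministic $n\times d$ matrices $A$ with $\max_i\ell_i\le2d/n=O(d^{-2/3+\tau})$ for which the Hadamard sketch satisfies
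\[
\lambda_{\max}(W)=\lambda_++\big(c_\alpha+o_P(1)\big)\frac dn,\qquad c_\alpha=\frac{\sqrt\alpha\,(1+\sqrt\alpha)}{1-\sqrt\alpha}.
\]
In particular, at $\epsilon=\lambda_+-1+c_\alpha d/(2n)$ we have $\psi(\epsilon)\to0$ and $F_1((1+\epsilon-\lambda_+)/\nu_+)\to1$.
\end{theorem}

The proof is in the supplementary material.

\begin{remark}
Vanishing leverage scores do not suffice for the Clarkson--Woodruff sketch either. Let the columns of $U$ be constant on disjoint blocks of $b=\lceil\sqrt{\log d}\rceil$ rows, so that $\ell_i=1/b$. Consider the first row of each block. By the classical maximum load estimate, with probability tending to one some $r\asymp\log d/\log\log d$ of these are sent to the same row of the sketch. The other rows of those $r$ blocks avoid it with probability $1-O(rb/k)$. Then $\lambda_{\max}(W)\ge r/b\to\infty$.
\end{remark}

\section{Conclusion}
The Tracy--Widom approximations to the embedding and convergence probabilities hold for the Hadamard and Clarkson--Woodruff sketches in growing dimension. For the embedding probability of the Hadamard sketch, the critical size of the largest leverage score is $d^{-2/3}$. We do not claim that this exponent is optimal for the Clarkson--Woodruff sketch. We have not treated the window $\max_i\ell_i=d^{-2/3+o(1)}$, the boundary ratio $\alpha_0=1$, or sampling without replacement.

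\setcounter{equation}{0}
\setcounter{subsection}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}

\section*{Supplementary Material}

\subsection{Random matrix theory}
Assumption \ref{ass} is in force until the proof of Theorem \ref{thm:sharp}. We may take $\tau\le1/10$, and we delete the zero rows of $U$ together with the corresponding columns of $S$. Let $\delta$ be a sufficiently small multiple of $\tau$, and let $C_0$ be a sufficiently large absolute integer. Put $\hat u_i=u_i/\sqrt{\ell_i}$ and
\begin{gather*}
\mu=d^{-2/3-\tau},\qquad \Psi=d^{-1/3},\qquad T=d^{17\delta},\qquad N=d^{C_0},\\
\eta_0=d^{-2/3-10\delta},\qquad \eta_1=d^{-2/3-2\delta},\qquad \Delta=d^{-2/3+\delta}.
\end{gather*}
We write $a\lesssim b$ if $|a|\le d^{C\delta}b$ for large $d$, with $C$ an absolute constant. An event has \emph{overwhelming probability} if its complement has probability smaller than every power of $1/d$. An event is \emph{negligible} if its probability is $O(N^{-1/2})$.

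For a real $k\times d$ matrix $X$ and $z=E+\ii\eta$ with $\eta>0$, put $R=(X^\T X-z)^{-1}$ and
\[
G=\begin{pmatrix}-I_k&X\\X^\T&-zI_d\end{pmatrix}^{-1}=-P+JRJ^\T,\qquad P=I_k\oplus0,\qquad J=\begin{pmatrix}X\\I_d\end{pmatrix}.
\]
We regard $\mathbb R^k$ and $\mathbb R^d$ as the two summands of $\mathbb R^{k+d}$, and write $G_{pq}=p^\T Gq$ for real vectors $p,q$. The spectral parameter lies in
\[
\mathcal D=\{E+\ii\eta:\ |E|\le d,\ E\notin(\lambda_-+\Delta,\lambda_+-\Delta),\ \eta_0\le\eta\le d\}.
\]
Fix a product grid $\mathcal D_0\subset\mathcal D$ with mesh at most $d^{-10}$ and $O(d^{22})$ points, containing the levels $\eta_0,\eta_1$ and $d$. The resolvent bounds below extend from the grid to $\mathcal D$, because $\|\partial_zR\|\le\eta_0^{-2}$.

Let $m(z)$ be the Stieltjes transform of the Marchenko--Pastur law on $[\lambda_-,\lambda_+]$, and set
\[
\Pi=\big(-(1+\alpha m)^{-1}I_k\big)\oplus mI_d.
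\]
On $\mathcal D$,
\begin{equation}\label{eq:m}
|m|\le C,\qquad \im m\le C\sqrt{\Delta+\eta}\le Cd^{6\delta}\sqrt\eta,\qquad \re m\ge-\frac1{\alpha+\sqrt\alpha}.
\end{equation}
The first two bounds are standard. For the third, $\re m(x)=(1-\alpha-x)/(2\alpha x)$ decreases on the support and $m$ increases off it. The minimum of $\re m$ on the real line is thus at $\lambda_+$, and the minimum principle applies.

Define $\mathcal Ap=(Pp,|R|^{1/2}J^\T p)$ and $\mathcal A'p=\eta^{-1/4}(\im R)^{1/2}J^\T p$. There is a matrix $O$ of norm one such that, for all $p,q$,
\begin{equation}\label{eq:factor}
G_{pq}=(\mathcal Ap)^\T O(\mathcal Aq),\qquad \eta^{-1/2}\im G_{pq}=(\mathcal A'p)^\T(\mathcal A'q).
\end{equation}

\begin{lemma}\label{lem:ward}
Let $E+\ii\eta\in\mathcal D$. Suppose that $\|X\|,\|p\|\lesssim1$, and that $\im G_{pp}(E+\ii y)\lesssim\sqrt y$ for $\eta\le y\le d$. Then, at $E+\ii\eta$,
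\[
\|\mathcal Ap\|\lesssim1,\qquad\|\mathcal A'p\|\lesssim1,\qquad\|Gp\|^2\lesssim d\Psi^2.
\]
\end{lemma}
\begin{proof}
The first bound is trivial for $\eta\ge1$. For $\eta<1$, the inequality
\[
|x-z|^{-1}\le1+5\int_\eta^2\frac{dy}{(x-E)^2+y^2}
\]
gives $p^\T J|R|J^\T p\le\|J^\T p\|^2+5\int_\eta^2y^{-1}\im G_{pp}(E+\ii y)\,dy\lesssim1$. The second bound is the hypothesis. The third follows from $\|RJ^\T p\|^2=\eta^{-1}\im G_{pp}\lesssim\eta_0^{-1/2}$.
\end{proof}

We use eigenvalue rigidity for Wishart matrices \cite[Theorem 3.3]{py}. It states that, with overwhelming probability, the $j$th eigenvalue is within $d^{-2/3+o(1)}\min(j,d+1-j)^{-1/3}$ of the corresponding Marchenko--Pastur quantile, for every $j$. The next lemma is the Gaussian case of the isotropic law of \cite{bekyy}, on our larger domain.

\begin{lemma}\label{lem:gauss}
Let $X^G$ have independent $N(0,1/k)$ entries. For deterministic $v,v'$ of norm at most $2$ and $z\in\mathcal D$, we have $|G_{vv'}-\Pi_{vv'}|\le d^{10\delta+o(1)}\Psi$ with overwhelming probability.
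\end{lemma}
\begin{proof}
By rigidity, the eigenvalue counting function has error $d^{o(1)}$. Integration by parts shows that $d^{-1}\tr R$ and $d^{-1}\tr(X^\T XR)$ are within $d^{o(1)}/(d\eta)$ of $m$ and $1+zm$. Given the singular values, the left and right singular vectors are independent and Haar distributed. The conditional mean of $G_{vv'}$ is therefore within $d^{o(1)}/(d\eta)$ of $\Pi_{vv'}$. Concentration of quadratic and bilinear forms on spheres bounds the fluctuation by $d^{o(1)}\|R\|_F/d$. Now use $\|R\|_F^2=\eta^{-1}\im\tr R$ and \eqref{eq:m}.
\end{proof}

\subsection{Smooth cutoffs}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The letter $f$ denotes either $\chi$ or $1-\chi$. For a family $\theta=(\theta_\omega)$ of polynomially many real numbers, put
\[
\Xi(\theta)=\sum_\omega e^{\beta(\theta_\omega-1)},\qquad\beta=\log^2d.
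\]
If $\max\theta_\omega\le1/2$ then $\Xi\le d^{-3}$. If $\Xi\le9$ then $\max\theta_\omega\le2$. The $\theta_\omega$ will be normalized resolvent entries at points of $\mathcal D_0$, which we call \emph{observables}. A complex observable always stands for the four real ones $\pm\re$ and $\pm\im$.

\paragraph{Detecting eigenvalues.}
Fix $E_1\le\lambda_-+\Delta$ and $E_2\ge\lambda_+-\Delta$. Let $\mathcal I=[-d,d]\setminus(E_1,E_2)$, and include its endpoints in the grid. For grid points $E\in\mathcal I$ set
\[
\vartheta_E=2\eta_0\im\tr R(E+\ii\eta_0),\qquad Y=Y(X)=\Xi(\vartheta).
\]
If $X^\T X$ has an eigenvalue in $\mathcal I$, then some $\vartheta_E\ge2-o(1)$, so $\chi(Y)=0$. Conversely, suppose that no eigenvalue is within $\eta_1$ of $\mathcal I$, and that
\begin{equation}\label{eq:trace}
\im\tr R(E+\ii\eta_1)\le2dT\sqrt{\eta_1}\quad\text{at all grid points }E.
\end{equation}
Then $\vartheta_E\le4\eta_0^2\eta_1^{-1}\im\tr R(E+\ii\eta_1)\le8d^{-2\delta}$, so $\chi(Y)=1$.

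\paragraph{The chain rule.}
Our test functions are products of factors $\chi(\Xi)$, $\chi(\Xi/4)$ and $f(Y)$. Each $\vartheta_E$ will be an affine function of the observables, with coefficients of total size $\lesssim1$. A derivative of a test function is therefore a sum of $O(1)$ expressions
\begin{equation}\label{eq:chain}
\sum_{\omega_1,\dots,\omega_r}c_{\omega_1\dots\omega_r}\,\partial^{(1)}\theta_{\omega_1}\cdots\partial^{(r)}\theta_{\omega_r},\qquad r\ge1.
\end{equation}
Here the derivatives are shared among the factors, each factor receives at least one, and $c$ depends only on the values of the observables. If all observables are within $d^{-\tau/3}$ of reference values $\bar\theta$, then
\begin{equation}\label{eq:weights}
c_{\omega_1\dots\omega_r}\lesssim\pi_{\omega_1}\cdots\pi_{\omega_r},\qquad\sum_\omega\pi_\omega\lesssim1,
\end{equation}
with weights $\pi_\omega\ge0$ that depend only on $\bar\theta$. Indeed, a differentiated cutoff vanishes unless its sum $\Xi$ is at most $8$. One can thus use the weights $e^{\beta(\bar\theta_\omega-1)}\ind\{\Xi(\bar\theta)\le9\}$, together with the corresponding weights for $Y$.

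We take at most $13$ derivatives. After its explicit powers of the leverage scores are taken out, each derivative is bounded by a random variable of $L^2$ norm at most $d^C$. This uses only $\|R\|\le1/\eta_0$, and $C$ does not depend on $C_0$. By Cauchy--Schwarz, negligible events contribute $O(d^{-3})$ to each sum estimated below. We discard them without further comment.

\paragraph{Probes.}
Exponentially many test vectors may be relevant, so we monitor a random sample of them. The \emph{pool} consists of $N$ independent and identically distributed \emph{probes}. Observables are formed from at most two probes at a time, by a rule that treats the probes symmetrically and whose other inputs are independent of them. Let $\Lambda(z)$ be the largest observable at $z$.

\begin{lemma}\label{lem:probe}
The event that one further independent probe increases $\Lambda(z)$ for some $z\in\mathcal D_0$ is negligible. The same holds if the law of the new probe has bounded density with respect to the law of the others.
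\end{lemma}
\begin{proof}
Among the $N+1$ probes, at most two have the property that their deletion lowers the maximum at $z$. By exchangeability the probability in question is at most $2|\mathcal D_0|/(N+1)$.
\end{proof}

Call $z\in\mathcal D_0$ \emph{regular} if $\Lambda\le4$ at $z$ and at all grid points vertically above it.

\begin{lemma}\label{lem:cont}
Suppose that $\Lambda=o(1)$ when $\eta=d$, and that $\Lambda$ changes by $o(1)$ between vertically adjacent grid points. Suppose that a perturbation changes the observables by $o(1)$ at each regular point, and that all perturbed observables are at most $2$. Then every grid point is regular.
\end{lemma}
\begin{proof}
At a regular point $\Lambda\le2+o(1)$, so the next point below it is regular.
\end{proof}

In our applications, the two hypotheses on $\Lambda$ follow from $\|R\|\le1/\eta$ and $\|\partial_zR\|\le1/\eta^2$, since the matrices and test vectors have norm $\lesssim1$.

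\subsection{Proof of Theorem \ref{thm:main}}
We first compare sketches that have independent columns with the Gaussian sketch. We then compare the Hadamard sketch with the Rademacher sketch.

\begin{proposition}\label{prop:col}
Let $X=SU$ for a Clarkson--Woodruff or Rademacher sketch. Let $\mathcal V$ be a deterministic set of at most $N^2$ vectors of norm at most $2$. With probability $1-O(d^{-\tau/2})$,
\begin{equation}\label{eq:iso}
|G_{vv'}-\Pi_{vv'}|\le2d^{11\delta}\Psi\qquad(v,v'\in\mathcal V,\ z\in\mathcal D_0),
\end{equation}
and \eqref{eq:trace} holds. Moreover, $\E\chi(Y(X))=\E\chi(Y(X^G))+O(d^{-\tau/2})$.
\end{proposition}

\begin{proof}
The columns of $S$ are independent symmetric unit vectors with covariance $I_k/k$. Enlarge $\mathcal V$ by the coordinate vectors, by all $\hat u_i$ with $\ell_i\ge1/N$, and by a pool of probes. The probes are drawn from the equal mixture of the column law and $N(0,I_k/k)$. Take the observables $(G_{vv'}-\Pi_{vv'})/(d^{11\delta}\Psi)$, and put $Q=\chi(\Xi)f(Y)$.

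Form $X_t$ by taking each column independently from $S$ with probability $t$, and from the Gaussian sketch otherwise. Let $X_t^{(i)}$ omit the contribution of column $i$. The matrix Bernstein and Gaussian series inequalities \cite{tropp12} bound the norms of these matrices by $\log^2d$ with overwhelming probability. We have
\[
\frac d{dt}\E Q(X_t)=\sum_i\E\big[Q(X_t^{(i)}+w^Su_i^\T)-Q(X_t^{(i)}+w^Gu_i^\T)\big],
\]
where $w^S,w^G$ are fresh columns of the two kinds. For $w\in\{w^S,w^G\}$, expand $y\mapsto Q(X_t^{(i)}+ywu_i^\T)$ about zero. The terms of order at most three have the same expectation for the two choices of $w$. It remains to bound the fourth derivative for $y\in[0,1]$. Indices with $\ell_i<1/N$ contribute at most $d^C\sum_i\ell_i/N$, so assume that $\hat u_i\in\mathcal V$.

Apply Lemma \ref{lem:probe} to $X_t^{(i)}$ with the new probe $w$. At a regular point, all entries of $G$ between vectors of $\mathcal V\cup\{w\}$ are $O(1)$. By the resolvent expansion, adding $ywu_i^\T$ changes them by $O(\sqrt\mu)=O(d^{-\tau/2}\Psi)$. By Lemma \ref{lem:cont}, either $Q$ vanishes on the whole segment or every point is regular. In the second case the same estimate applies to the column actually used in $X_t$. Thus \eqref{eq:weights} holds with the observables of $X_t$ as reference values. These weights depend on neither $i$ nor $w$.

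For an observable with test vectors $v,v'$, set $\rho=|v^\T\hat u_i|+|v'^\T\hat u_i|$ and $\rho'=|v^\T w|+|v'^\T w|$. Its derivatives in $y$ satisfy
\[
\theta'\lesssim\ell_i^{1/2}\frac{(\Psi+\rho)(\Psi+\rho')}{\Psi},\qquad
\theta^{(r)}\lesssim\ell_i^{r/2}\frac{(\Psi+\rho+\rho')^2}{\Psi}\quad(2\le r\le4).
\]
As $\rho,\rho'\le C$, it follows that
\[
|\theta^{(r)}|^{4/r}\lesssim\ell_i^2\Big(\Psi+\frac{\rho^2+\rho'^2}{\Psi^2}+\frac{\rho^2\rho'^2}{\Psi^4}\Big)\qquad(1\le r\le4).
\]
Young's inequality bounds each product in \eqref{eq:chain} by a sum of such terms. Since $\sum_i\ell_i\rho^2\le C$ and $\E_w\rho'^2\le C/k$, we obtain
\[
\frac d{dt}\E Q(X_t)\lesssim\mu\big(d\Psi+\Psi^{-2}+k^{-1}\Psi^{-4}\big)\lesssim d^{-\tau}.
\]
At $t=0$, Lemma \ref{lem:gauss} gives $\chi(\Xi)=1$ with overwhelming probability. Adding the estimates for $f=\chi$ and $f=1-\chi$ gives $\E\chi(\Xi)\ge1-O(d^{-\tau/2})$ at $t=1$. This proves \eqref{eq:iso}, and then \eqref{eq:trace} by \eqref{eq:m}. The choice $f=\chi$ gives the last assertion.
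\end{proof}

\begin{proposition}\label{prop:had}
Let $X=SU$ for a Hadamard sketch. Then \eqref{eq:trace} holds with probability $1-O(d^{-\tau/2})$, and $\E\chi(Y(X))=\E\chi(Y(X^G))+O(d^{-\tau/2})$.
\end{proposition}

\begin{proof}
Let $s$ be the diagonal of $D$, and let $h_1,\dots,h_k$ be the sampled rows of $H$. We use only that the $h_b$ are independent and identically distributed sign vectors with $\E h_bh_b^\T=I$. For a sign vector $\sigma$, put
\[
x(\sigma)=k^{-1/2}\sum_is_i\sigma(i)u_i.
\]
Let $X^a$ have rows $x(h_1),\dots,x(h_a)$, followed by $k-a$ rows of an independent Rademacher sketch of $U$. Thus $X^k=X$.

\medskip\noindent\emph{Step 1: clusters of rows.}
Define the overlap of two sign vectors, and its truncation, by
\[
\kappa(\sigma,\sigma')=\frac1k\sum_i\ell_i\sigma(i)\sigma'(i),\qquad K=\kappa\,\ind\{|\kappa|>\Psi\}.
\]
Then $|\kappa|\le\alpha=\kappa(\sigma,\sigma)$. Call two sign vectors \emph{neighbours} if $K\ne0$. For fixed $\sigma$,
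\begin{equation}\label{eq:nbr}
\E\kappa(h_b,\sigma)^2=k^{-2}\sum_i\ell_i^2\le\mu/k,\qquad\Pr\big(K(h_b,\sigma)\ne0\big)\le d^{-\tau}/k.
\end{equation}
Let $\mathcal C_a(\sigma)$ be the set of $b\le a$ for which $h_b$ is joined to $\sigma$ by a chain of neighbours among $h_1,\dots,h_a$. Counting trees gives $\Pr(|\mathcal C_k(\sigma)|\ge r)\le(r+1)^{r-1}d^{-\tau r}$. The same bound applies to the cluster of one row among the other rows. Only polynomially many clusters occur below. We may therefore assume that all have size at most a constant $r_0=r_0(\tau)$.

Let $\mathcal E_a$ be the event that none of $h_1,\dots,h_a$ has $|\kappa|>d^{-1/20}$ with two of the others. These events decrease with $a$. By \eqref{eq:nbr},
\begin{equation}\label{eq:Ek}
\Pr(\mathcal E_k^c)\le k^3(\mu d^{1/10}/k)^2=O(d^{-2/15}).
\end{equation}
Consider a list of sign vectors in which each has $O(1)$ neighbours, and has $|\kappa|>2d^{-1/20}$ with at most one other. By Gershgorin's theorem, its matrix $\mathbf K$ of truncated overlaps has spectrum in $[-o(1),2\alpha+o(1)]$. For $\lambda$ in this interval, \eqref{eq:m} gives
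\[
\re(1+m\lambda)\ge\frac{1-\sqrt\alpha}{1+\sqrt\alpha}-o(1).
\]
Hence
\begin{equation}\label{eq:inv}
\|(I+m\mathbf K)^{-1}\|\le C.
\end{equation}

Let $\mathbf K_a=(K(h_b,h_{b'}))_{b,b'\le a}$ and $K_\sigma=(K(h_b,\sigma))_{b\le a}$. Our approximation to $G_{x(\sigma)x(\sigma')}$ for the matrix $X^a$ is
\[
M_a(\sigma,\sigma')=mK(\sigma,\sigma')-m^2K_\sigma^\T(I+m\mathbf K_a)^{-1}K_{\sigma'}.
\]
It does not depend on $s$. On $\mathcal E_a$, the bound \eqref{eq:inv} gives $|M_a|\le C|m|$ and $|\partial M_a/\partial m|\le C$. Comparing the values at $m$ and $\bar m$ also gives $|\im M_a|\le C\im m$. Taking Schur complements in two stages, we have
\begin{equation}\label{eq:Mrec}
M_a(\sigma,\sigma')=M_{a-1}(\sigma,\sigma')-\frac{M_{a-1}(\sigma,h_a)M_{a-1}(h_a,\sigma')}{1+M_{a-1}(h_a,h_a)}.
\end{equation}

Put $w_{i,a}=k^{-1/2}\sum_{b<a}h_b(i)e_b\in\mathbb R^k$. With overwhelming probability,
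\begin{equation}\label{eq:bessel}
\Big\|\sum_i\ell_iw_{i,a}w_{i,a}^\T\Big\|\le\log^2d\qquad(a\le k+1).
\end{equation}
To see this, let $L=\diag(\ell_i)$. The norm in question is at most that of $Z=k^{-1}\sum_bL^{1/2}h_bh_b^\T L^{1/2}$. The summands of $Z$ are positive semidefinite with norm $\alpha\le1$, and $\E Z=L$. The matrix Chernoff estimate \cite{tropp12} gives $\E\tr e^Z\le\tr e^{(e-1)L}$. Therefore $\E\tr(e^Z-I)\le Cd$, and Markov's inequality proves \eqref{eq:bessel}.

Given \eqref{eq:bessel}, the matrix Rademacher series inequality yields $\|X^a\|\lesssim1$. The Hanson--Wright inequality yields $\|x(\sigma)\|\le2$ for any $\sigma$ independent of $s$. Both hold with overwhelming probability.

\medskip\noindent\emph{Step 2: the observables.}
A probe is a pair $(i,\sigma)$ with independent components. The index $i$ has probabilities $\ell_i/d$. The vector $\sigma$ is the entrywise product $h\circ\xi$ of a fresh row $h$ and a vector $\xi$ of independent signs with mean $t$. Here $t$ is first drawn from the equal mixture of the point masses at $0$ and $1$ and the uniform law on $[0,1]$.

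Let $\mathcal V$ consist of the coordinate vectors of $\mathbb R^d$, and of the vectors $\hat u_i$ and $w_{i,b}$, $b\le k$, for $i$ in the pool. For $v\in\mathcal V$ and $\sigma,\sigma'$ in the pool, the observables of \emph{stage} $a$ are
\[
\text{(A)}\ \ \frac{\im G_{vv}}{T\sqrt\eta},\qquad
\text{(B)}\ \ \frac{G_{v\,x(\sigma)}}{T\Psi(\log d)^{|\mathcal C_a(\sigma)|}},\qquad
\text{(C)}\ \ \frac{G_{x(\sigma)x(\sigma')}-M_a(\sigma,\sigma')}{T\Psi(\log d)^{|\mathcal C_a(\sigma)\cup\mathcal C_a(\sigma')|}}.
\]
Let $\Xi_a$ be their sum $\Xi$ for the matrix $X^a$, and set
\[
p_a=\E\big[\ind_{\mathcal E_a}\chi(\Xi_a)f(Y(X^a))\big].
\]

The matrix $X^0$ is independent of all test vectors. By the Hoeffding and Hanson--Wright inequalities, $|v^\T x(\sigma)|\le\Psi$ and $|x(\sigma)^\T x(\sigma')-\kappa(\sigma,\sigma')|\le\Psi$ with overwhelming probability. So \eqref{eq:iso} and \eqref{eq:m} make every observable of stage $0$ of size $O(d^{-\delta})$. Proposition \ref{prop:col} gives
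\begin{equation}\label{eq:p0}
p_0\ge\E f(Y(X^G))-O(d^{-\tau/2}).
\end{equation}
We shall prove that
\begin{equation}\label{eq:step}
p_a\ge p_{a-1}-d^{C\delta}\big(d^{-1-\tau}+\Pr(\mathcal E_{a-1}\setminus\mathcal E_a)\big).
\end{equation}
Together with \eqref{eq:Ek} and \eqref{eq:p0}, this gives $p_k\ge\E f(Y(X^G))-O(d^{-\tau/2})$ for both choices of $f$. Since $p_k\le\E f(Y(X))$, the comparison of expectations follows in both directions. Adding the two inequalities shows that $\Xi_k\le2$ with probability $1-O(d^{-\tau/2})$. The observables (A) then give \eqref{eq:trace}. It remains to prove \eqref{eq:step}.

\medskip\noindent\emph{Step 3: removing one row.}
Fix $a$, and write $h=h_a$ and $w_i=w_{i,a}$. The \emph{minor} is $X^a$ with row $a$ set to zero. From now on $G$ is the Green function of the minor.

Write each test vector as $v=v^\circ+\gamma e_a$ with $v^\circ\perp e_a$. Then $\gamma=h(l)/\sqrt k$ if $v=w_{l,b}$ with $b>a$, and $\gamma=0$ otherwise. If a row $x$ is inserted in position $a$, the Schur complement formula shows that the new Green function has entries
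\begin{equation}\label{eq:schur}
G^x_{vv'}=G_{v^\circ v'^\circ}-\frac{(G_{v^\circ x}-\gamma)(G_{xv'^\circ}-\gamma')}{1+G_{xx}}.
\end{equation}
The \emph{minor observables} are those of stage $a-1$, evaluated with $G_{v^\circ v'^\circ}$. Let $\Xi^\circ$ be their sum $\Xi$. Regularity will always refer to them. The \emph{full observables} are those of stage $a-1$, evaluated with $G^x_{vv'}$.

Let $\mathcal F$ be generated by $s$, the pool, the $h_b$ with $b\ne a$, and the Rademacher rows in positions $b>a$. The minor observables are $\mathcal F$-measurable, and $h$ is independent of $\mathcal F$.

Call $\sigma$ \emph{linked} if $a\in\mathcal C_a(\sigma)$. Call an observable linked if it contains a linked $\sigma$. By \eqref{eq:nbr},
\begin{equation}\label{eq:linked}
\Pr(\omega\text{ is linked}\mid\mathcal F)\le2(r_0+1)d^{-\tau}/k.
\end{equation}
If $\sigma$ is not linked, then $M_{a-1}(\sigma,h)=0$ and $\mathcal C_a(\sigma)=\mathcal C_{a-1}(\sigma)$. Unlinked observables therefore have the same formula at stages $a-1$ and $a$.

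Let $\xi$ be a fresh vector of independent signs with mean $t$, where $t$ is $0$, $1$, or uniform on $[0,1]$. Put
\[
\sigma_*=h\circ\xi,\qquad s'=s\circ\sigma_*,\qquad x=k^{-1/2}\sum_is_i'u_i=x(\sigma_*).
\]
By Lemma \ref{lem:probe}, we may assume that adjoining $\sigma_*$ to the pool does not increase any $\Lambda(z)$. Call an index $i$ \emph{exceptional} if adjoining its vectors to $\mathcal V$ increases some $\Lambda(z)$. This property is $\mathcal F$-measurable. The same lemma gives
\[
\E\sum_{i\text{ exceptional}}\ell_i/d=O(N^{-1/2}).
\]
All summands below carry a factor $\ell_i$ for each index $i$, so we discard exceptional indices as we do negligible events.

At a regular point, on $\mathcal E_a$, the following bounds hold for $v\in\mathcal V$, for $\sigma$ in the pool and for nonexceptional $i$:
\begin{equation}\label{eq:apriori}
\begin{gathered}
\|\mathcal Ap\|,\ \|\mathcal A'p\|\lesssim1\quad\text{for }p\in\{v^\circ,x(\sigma),x,\hat u_i,w_i\},\\
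G_{p\,x(\sigma)}\lesssim\Psi\quad\text{for }p\in\{v^\circ,\hat u_i,w_i\},\qquad G_{v^\circ x}\lesssim\Psi,\\
G_{x(\sigma)x}\lesssim\Psi\quad\text{for unlinked }\sigma,\qquad|1+G_{xx}|\ge c.
\end{gathered}
\end{equation}
The first line follows from (A), (C), the bound on $\im M_{a-1}$ and Lemma \ref{lem:ward}. The second line follows from (B).

For the third line, Hoeffding's inequality lets us assume that $|\kappa(\sigma_*,\sigma')-t\kappa(h,\sigma')|\le\Psi$ whenever $\sigma'$ is in the pool or is an earlier row. If $\sigma$ is unlinked, then $|K(\sigma_*,\cdot)|\le2\Psi$ at $\sigma$ and on $\mathcal C_{a-1}(\sigma)$. The vector $(I+m\mathbf K_{a-1})^{-1}K_\sigma$ is bounded and supported on that cluster. Hence $M_{a-1}(\sigma,\sigma_*)=O(\Psi)$. Next, \eqref{eq:inv} applies to the list $h_1,\dots,h_{a-1},\sigma_*$, and $(1+M_{a-1}(\sigma_*,\sigma_*))^{-1}$ is a diagonal entry of that inverse. The observables (C) now give the third line.

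When $t=0$, all the overlaps of $\sigma_*$ just considered are at most $\Psi$. In that case \eqref{eq:apriori} holds on $\mathcal E_{a-1}$, and for every $\sigma$ in the pool.

We record two consequences at regular points.
\begin{itemize}
\item[(i)] By \eqref{eq:schur}, an unlinked full observable differs from the corresponding minor observable by $\lesssim\Psi$. At $t=0$ this holds for every observable.
\item[(ii)] Treat $s$ and $s'$ as separate variables, so that $G$ and $x(\sigma)$ depend on $s$, and $x$ depends on $s'$. Let $s_i,s_i',s_j,s_j'$ vary over $[-1,1]$, for nonexceptional $i,j$. Then \eqref{eq:apriori} persists, and the minor observables change by $\lesssim\sqrt\mu$.
\end{itemize}
For (ii), note that the minor changes by bounded multiples of $\sqrt{\ell_i}\,w_i\hat u_i^\T$ and $\sqrt{\ell_j}\,w_j\hat u_j^\T$. The vectors $x(\sigma)$ and $x$ change by $O(\sqrt{\mu/k})$ times $\hat u_i$ and $\hat u_j$. By \eqref{eq:factor}, every entry in the resolvent series is $\lesssim1$ and has imaginary part $\lesssim\sqrt\eta$. The series thus converges with ratio $\lesssim\sqrt\mu$. Each entry changes by $\lesssim\sqrt\mu\le\Psi$, and its imaginary part by $\lesssim\sqrt{\mu\eta}$. By the second line of \eqref{eq:apriori}, the entries in (B) and (C) change by $\lesssim\sqrt\mu\,\Psi$.

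\medskip\noindent\emph{Step 4: interpolation.}
Let $\Xi^{\rm un}$ be the sum $\Xi$ over the unlinked full observables. Define
\[
Q(s,s')=\chi(\Xi^\circ/4)\,\chi(\Xi^{\rm un})\,f(Y),\qquad
\phi(t)=\E\big[\ind_{\mathcal E_a}Q(s,s\circ h\circ\xi)\big],
\]
where $Y$ refers to the matrix with the row $x$ inserted.

At $t=0$, the vector $s'$ is uniform and independent of $\mathcal F$ and $h$, so this matrix can be identified with $X^{a-1}$. If $\Xi_{a-1}\le2$, then (i) and Lemma \ref{lem:cont} show that all points are regular and that $\Xi^\circ\le4$. Also $\Xi^{\rm un}\le\Xi_{a-1}$. Therefore
\begin{equation}\label{eq:end0}
\phi(0)\ge p_{a-1}-\Pr(\mathcal E_{a-1}\setminus\mathcal E_a)-O(d^{-3}).
\end{equation}

At $t=1$ we have $\sigma_*=h$, and the matrix is $X^a$. Suppose that $\mathcal E_a$ holds and $Q\ne0$. Then all minor observables are at most $2$, including those formed with $h$. For linked $\sigma$,
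\[
\mathcal C_a(\sigma)=\mathcal C_{a-1}(\sigma)\cup\mathcal C_{a-1}(h)\cup\{a\}.
\]
Consider a linked observable of stage $a$, and let $r$ be its exponent of $\log d$. Each entry on the right of \eqref{eq:schur} belongs to a minor observable with exponent at most $r-1$. These entries are bounded, and the denominator is bounded below.

For type (C), subtracting \eqref{eq:Mrec} from \eqref{eq:schur} shows that the numerator of the observable is $O(T\Psi(\log d)^{r-1})$. For type (B), the same bound follows directly from \eqref{eq:schur} and $|\gamma|\le\Psi$. All linked observables of stage $a$ are thus $O(1/\log d)$. Hence $\Xi_a\le\Xi^{\rm un}+d^{-3}$, and
\begin{equation}\label{eq:end1}
p_a\ge\phi(1)-O(d^{-3}).
\end{equation}

Let $\nabla_iQ=\frac12(Q|_{s_i=1}-Q|_{s_i=-1})$, and define $\nabla_i'$ in the same way for $s_i'$. Given $h$, the pairs $(s_i,s_i')$ are independent, with densities $1+th(i)s_is_i'$ relative to the uniform law. It follows that
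\begin{equation}\label{eq:phider}
\phi'(t)=\E\,\ind_{\mathcal E_a}\sum_ih(i)\nabla_i\nabla_i'Q,\qquad
\phi''(t)=\E\,\ind_{\mathcal E_a}\sum_{i\ne j}h(i)h(j)\nabla_i\nabla_i'\nabla_j\nabla_j'Q.
\end{equation}
By (ii) and Lemma \ref{lem:cont}, the factor $\chi(\Xi^\circ/4)$ vanishes on the whole box in (ii) unless all points are regular. We restrict to this $\mathcal F$-measurable event. By (i) and (ii), the bound \eqref{eq:weights} then holds throughout the box, with the minor observables at $s$ as reference values. Because of the factor $\chi(\Xi^\circ/4)$, we can use the indicator $\ind\{\Xi^\circ\le9\}$ in the weights for $\Xi^{\rm un}$ as well. The weights $\pi_\omega$ are thus $\mathcal F$-measurable, and do not depend on $i$ or $j$.

\medskip\noindent\emph{Step 5: derivatives of an observable.}
The derivatives $\partial_i=\partial/\partial s_i$ and $\partial_i'=\partial/\partial s_i'$ act by
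\[
\partial_iG=-\sqrt{\ell_i}\,G(w_i\hat u_i^\T+\hat u_iw_i^\T)G,\qquad
\partial_ix(\sigma)=\sqrt{\ell_i/k}\,\sigma(i)\hat u_i,\qquad
\partial_i'x=\sqrt{\ell_i/k}\,\hat u_i.
\]
Apply a derivative of positive order in $s_i,s_i',s_j,s_j'$ to $G_{v^\circ v'^\circ}$ or to \eqref{eq:schur}. Take out a \emph{prefactor} $\sqrt{\ell_i}$ for each $\partial_i$ and $\sqrt{\ell_i/k}$ for each $\partial_i'$, and likewise for $j$. What remains is a sum of $O(1)$ monomials.

Let $\mathcal L=\{x,\hat u_i,w_i,\hat u_j,w_j\}$. Each monomial is a product of factors $G_{pq}$ with $p,q\in\mathcal L$, factors $(1+G_{xx})^{-1}$, and two \emph{end factors}, one for each test vector. The end factor of a test vector $v$ is either $G_{v^\circ p}$ with $p\in\mathcal L$, or one of the real numbers $\gamma$, $\sigma(i)/\sqrt k$ and $\sigma(j)/\sqrt k$.

In types (B) and (C), an end factor of $x(\sigma)$ is $\lesssim\Psi$ by \eqref{eq:apriori}. We use it to absorb the normalization $1/\Psi$. In type (A), we apply the identity $\im(z_1z_2)=(\im z_1)z_2+\bar z_1\im z_2$ repeatedly. Each resulting term has exactly one factor replaced by its imaginary part, and that factor absorbs $\eta^{-1/2}$. Complex conjugates do not affect the estimates.

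After this, every factor is $\lesssim1$. In particular,
\begin{equation}\label{eq:prefactor}
\text{each derivative of }Q\text{ is }\lesssim\text{ its prefactor, throughout the box.}
\end{equation}
Moreover, one end factor in each monomial has not been used to absorb a normalization. This \emph{spare factor} is either $\lesssim\Psi$, or is $G_{v^\circ p}$ with $v\in\mathcal V$ and $p\in\mathcal L\setminus\{x\}$. In the second case it is small on average. Indeed, $\sum_i\ell_i\hat u_i\hat u_i^\T=I_d$, the bound \eqref{eq:bessel} and Lemma \ref{lem:ward} give
\begin{equation}\label{eq:spare}
\sum_i\ell_i\big(|G_{v^\circ\hat u_i}|^2+|G_{v^\circ w_i}|^2\big)\lesssim\|Gv^\circ\|^2\lesssim d\Psi^2.
\end{equation}

\medskip\noindent\emph{Step 6: the second derivative.}
The difference $\nabla_i\nabla_i'\nabla_j\nabla_j'Q$ is the average of $\partial_i\partial_i'\partial_j\partial_j'Q$ over $[-1,1]^4$. Expand this derivative to order eight about the actual point $(s,s')$. By \eqref{eq:prefactor}, the remainders sum to $\lesssim\sum_{i,j}\ell_i\ell_jk^{-1}\mu^{9/2}\le d^{-2}$. The other terms are constant multiples of
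\[
s_i^{n_1}(s_i')^{n_2}s_j^{n_3}(s_j')^{n_4}\,
\partial_i^{n_1+1}(\partial_i')^{n_2+1}\partial_j^{n_3+1}(\partial_j')^{n_4+1}Q(s,s').
\]
Fix such a term. Fix also $\omega_1,\dots,\omega_r$ in \eqref{eq:chain}, and one monomial for each of these observables. We claim that, apart from the coefficient $c_{\omega_1\dots\omega_r}$, the corresponding sum in \eqref{eq:phider} has the form
\begin{equation}\label{eq:bilinear}
\sum_{i\ne j}\zeta_i\zeta_j'\,\mathbf a_i^\T\mathcal B\,\mathbf b_j,\qquad
\zeta_i=h(i)\big(s_i'\sqrt{\ell_i/k}\big)^{n_2},\qquad
\zeta_j'=h(j)\big(s_j'\sqrt{\ell_j/k}\big)^{n_4}.
\end{equation}
Here $\mathcal B$ does not depend on $i$ or $j$, and $\|\mathcal B\|\lesssim1$. The vectors $\mathbf a_i,\mathbf b_j$ are $\mathcal F$-measurable. Possibly after exchanging their roles, they satisfy
\begin{equation}\label{eq:ab}
\sum_i\|\mathbf a_i\|^2\lesssim\mu\Psi^2,\qquad\sum_j\|\mathbf b_j\|^2\lesssim\mu.
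\end{equation}

To prove the claim, sort the normalized factors into three classes.
\begin{itemize}
\item Factors involving neither $i$ nor $j$ go into $\mathcal B$.
\item Factors involving $i$, but neither $j$ nor $x$, are $\mathcal F$-measurable scalars. They go into $\mathbf a_i$, together with the remaining prefactor $\ell_ik^{-1/2}(s_i\sqrt{\ell_i})^{n_1}$. The same is done for $j$.
\item Each other factor is an entry of $G$ or of $\eta^{-1/2}\im G$ that joins $i$ to $j$, $i$ to $x$, or $j$ to $x$. Split it by \eqref{eq:factor}. The image of $\hat u_i$ or $w_i$ under $\mathcal A$ or $\mathcal A'$ becomes a tensor factor of $\mathbf a_i$, and similarly for $j$. The middle matrix, applied to the image of $x$ if there is one, becomes a tensor factor of $\mathcal B$.
\end{itemize}
By \eqref{eq:apriori}, this gives $\|\mathcal B\|\lesssim1$, $\|\mathbf a_i\|\lesssim\ell_ik^{-1/2}$ and $\|\mathbf b_j\|\lesssim\ell_jk^{-1/2}$. Both sums in \eqref{eq:ab} are therefore $\lesssim\mu$. Now use the spare factor of $\theta_{\omega_1}$. If it is $\lesssim\Psi$, we divide it by $\Psi$ and multiply $\mathbf a_i$ by $\Psi$. Otherwise it is a scalar factor of $\mathbf a_i$ or of $\mathbf b_j$, and \eqref{eq:spare} applies. This proves the claim.

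Next we show that
\begin{equation}\label{eq:orth}
\E\Big[\Big\|\sum_i\zeta_i\mathbf a_i\Big\|^2\,\Big|\,\mathcal F\Big]\le\sum_i\|\mathbf a_i\|^2,
\end{equation}
and likewise for $\zeta'$ and $\mathbf b$. If $n_2=0$, this is the orthogonality relation $\E hh^\T=I$. If $n_2\ge1$, it follows from Cauchy--Schwarz, since $\sum_i\zeta_i^2\le\alpha\le1$.

The sum \eqref{eq:bilinear} is
\[
\lesssim\Big\|\sum_i\zeta_i\mathbf a_i\Big\|\,\Big\|\sum_j\zeta_j'\mathbf b_j\Big\|+\sum_i\|\mathbf a_i\|\,\|\mathbf b_i\|.
\]
We may now drop $\ind_{\mathcal E_a}$. By \eqref{eq:ab} and \eqref{eq:orth}, the conditional expectation of this bound is $\lesssim\mu\Psi$. Summing against the $\mathcal F$-measurable weights gives
\begin{equation}\label{eq:second}
\int_0^1|\phi''(t)|\,dt\lesssim\mu\Psi=d^{-1-\tau}.
\end{equation}

\medskip\noindent\emph{Step 7: the first derivative at zero.}
Let $Q^y$ be $Q$ with every $\gamma$ replaced by $y\gamma$, for $|y|\le1$. At $t=0$, put
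\[
g(y)=\E\,\ind_{\mathcal E_a}\sum_ih(i)\nabla_i\nabla_i'Q^y=\E\,\ind_{\mathcal E_a}\sum_ih(i)s_is_i'Q^y,
\]
so that $\phi'(0)=g(1)$. Formula \eqref{eq:schur} is unchanged when $x,\gamma,\gamma'$ all change sign. The substitution $s'\mapsto-s'$ therefore shows that $g$ is odd.

Each derivative in $y$ produces an end factor $\gamma$, and such factors never absorb a normalization. Step 5 thus gives
\[
\partial_y^r\nabla_i\nabla_i'Q^y\lesssim\ell_ik^{-(r+1)/2}\qquad(r\le4).
\]
By Taylor's formula, $g(1)-g'(0)-g'''(0)/6\lesssim d^{-3/2}$.

In $g'(0)$ and $g'''(0)$, replace $\mathcal E_a$ by $\mathcal E_{a-1}$, and replace $\Xi^{\rm un}$ by the sum over all full observables. Our bounds remain valid because $t=0$. The first replacement costs $\lesssim\Pr(\mathcal E_{a-1}\setminus\mathcal E_a)$. For the second, multiply the linked terms of the sum by a parameter in $[0,1]$, and differentiate in that parameter. Every resulting term contains the weight of a linked observable. By \eqref{eq:linked}, the cost is
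\[
\lesssim\sum_i\frac{\ell_i}k\ \E\sum_{\omega\text{ linked}}\pi_\omega\lesssim d^{-1-\tau}.
\]

After these replacements, the test function depends on $h$ only through the numbers $\gamma=h(l)/\sqrt k$. Its $r$th derivative at $y=0$, with $\nabla_i\nabla_i'$ applied, is
\[
\sum_{l_1,\dots,l_r}b_{i,l_1\dots l_r}\,h(l_1)\cdots h(l_r).
\]
The coefficients are functions of $\mathcal F$ and $s'$, so they are independent of $h$. Since the weights do not depend on $i$,
\[
\sum_{l_1,\dots,l_r}\max_i\frac{|b_{i,l_1\dots l_r}|}{\ell_i}\lesssim k^{-(r+1)/2},
\]
where the maximum is over nonexceptional $i$. The variables $h(i)$ are orthonormal. This and Bessel's inequality give
\[
\sum_i\ell_i|\E h(i)h(l_1)|\le\mu,\qquad
\sum_i\ell_i|\E h(i)h(l_1)h(l_2)h(l_3)|\le\Big(\sum_i\ell_i^2\Big)^{1/2}\le\sqrt{\mu d}.
\]
The terms with $r=1$ and $r=3$ are thus $\lesssim\mu/k$ and $\lesssim\sqrt{\mu d}/k^2$. Altogether,
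\begin{equation}\label{eq:first}
\phi'(0)\lesssim d^{-1-\tau}+\Pr(\mathcal E_{a-1}\setminus\mathcal E_a).
\end{equation}
Combining \eqref{eq:end0}, \eqref{eq:end1}, \eqref{eq:second} and \eqref{eq:first} proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
For the Gaussian, Hadamard and Clarkson--Woodruff sketches, \eqref{eq:trace} and $\|X\|^2\le d$ hold with probability $1-O(d^{-\tau/2})$. The detection property of $Y$ gives, for each of them,
\[
P_S(E_1+2\eta_1,E_2-2\eta_1)-O(d^{-\tau/2})\le\E\chi(Y)\le P_S(E_1,E_2)+O(d^{-\tau/2}).
\]
By Propositions \ref{prop:col} and \ref{prop:had},
\begin{equation}\label{eq:compare}
P_S(E_1+2\eta_1,E_2-2\eta_1)\le P_G(E_1,E_2)+O(d^{-\tau/2}),
\end{equation}
and the same holds with $S$ and $G$ exchanged.

So far $E_1\le\lambda_-+\Delta$ and $E_2\ge\lambda_+-\Delta$. By rigidity, $P_G(-1,\lambda_+-\Delta)$ and $P_G(\lambda_-+\Delta,\infty)$ are smaller than every power of $1/d$. Apply \eqref{eq:compare} at these two pairs and use monotonicity. For all remaining $E_1,E_2$, the left sides of both inequalities are then $O(d^{-\tau/2})$. This proves \eqref{eq:sandwich} with $c=\delta$.

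Finally, $d^{-2/3-\delta}=o(\nu_+)$, and $F_1$ is uniformly continuous. The first assertion of the theorem follows from \eqref{eq:sandwich} and \eqref{eq:gauss}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}
\begin{proof}
We have $P_S(1/2+1/d,\infty)\le\psi_{\rm conv}\le P_S(1/2,\infty)$. Apply \eqref{eq:sandwich} and the second limit in \eqref{eq:tw}. The distribution functions in that limit converge uniformly, because $F_1$ is continuous, and all the shifts are $o(\nu_-)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
We use the following Gaussian case of a result of F.~Yang \cite[Section 2.2 and Theorem 3.8]{fyang}.

\begin{lemma}\label{lem:sep}
Let $\Gamma_1$ be a $k'\times d$ standard Gaussian matrix, with $k'\asymp k\asymp d$. Let $B_1$ and $B_2$ be deterministic positive definite matrices, whose eigenvalues $a_j$ and $b_l$ are bounded above and below. The equations
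\begin{equation}\label{eq:sep}
zp=\frac1k\sum_{l=1}^d\frac{b_l}{1-b_lq},\qquad zq=\frac1k\sum_{j=1}^{k'}\frac{a_j}{1-a_jp}
\end{equation}
have a unique solution for which $-p(z)$ and $-q(z)$ are Stieltjes transforms of positive measures. The supports of these measures have a common right endpoint $E_*$. Suppose that all $a_jp(E_*)$ and $b_lq(E_*)$ are at most $1-c$, for a fixed $c>0$. Then the largest eigenvalue of $k^{-1}B_2^{1/2}\Gamma_1^\T B_1\Gamma_1B_2^{1/2}$ is $E_*+O(d^{-2/3+o(1)})$ with overwhelming probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
First let $A=U$ be uniformly distributed among $n\times d$ matrices with orthonormal columns. Each leverage score is $\mathrm{Beta}(d/2,(n-d)/2)$, so $\max_i\ell_i\le2d/n$ with overwhelming probability. The matrix $n^{-1/2}HDU$ is again uniform, and is independent of $\Phi$. Represent it as $\Gamma(\Gamma^\T\Gamma)^{-1/2}$, with $\Gamma$ an $n\times d$ standard Gaussian matrix.

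Put $\varrho=k/n\asymp d^{-2/3+\tau}$. Since $k^3/n^2\to0$, with probability tending to one no row is sampled three times. By Chebyshev's inequality, the number of rows sampled twice is $(1+o_P(1))k\varrho/2$.

Let $\Gamma_1$ consist of the sampled rows of $\Gamma$, each taken once, and let $c_j\in\{1,2\}$ be their multiplicities. Let $\Gamma_2$ consist of the other rows. For deterministic $\lambda=\lambda_++O(\varrho)$, the inequality $\lambda_{\max}(W)\le\lambda$ is equivalent to
\begin{equation}\label{eq:equiv}
\lambda_{\max}\big(k^{-1}B_2^{1/2}\Gamma_1^\T B_1\Gamma_1B_2^{1/2}\big)\le\lambda,\qquad
B_1=\diag(c_j-\lambda\varrho),\quad B_2=(\Gamma_2^\T\Gamma_2/n)^{-1}.
\end{equation}
Condition on $\Phi$ and $\Gamma_2$, and write $b_l=1/(1+y_l)$. Standard Wishart moment and norm estimates give, with probability tending to one,
\[
\frac1d\sum_ly_l=-\varrho+o(\varrho),\qquad\frac1d\sum_ly_l^2=\alpha\varrho+o(\varrho),\qquad\max_l|y_l|=O(\sqrt\varrho).
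\]

To find $E_*$, set $t=zpq$. The equations \eqref{eq:sep} become
\[
t=\frac1k\sum_j\frac{a_jp}{1-a_jp}=\frac1k\sum_l\frac q{1+y_l-q}.
\]
They define increasing analytic functions $p(t)$ and $q(t)$ that vanish at $t=0$. As $t$ increases from zero, $z(t)=t/(p(t)q(t))$ decreases from infinity. Its inverse continues $p$ and $q$ analytically along the real axis up to the first critical point of $z(t)$, where $dp/dz$ becomes infinite. Thus $E_*$ is the first critical value of $z(t)$.

Uniformly for $t$ in compact subsets of $(0,1)$, the two equations read
\begin{align*}
t&=(1-\varrho)\frac{(1-\lambda\varrho)p}{1-(1-\lambda\varrho)p}+\frac{\varrho p}{1-2p}+o(\varrho),\\
t&=\alpha\Big(\frac q{1-q}+\frac{\varrho q}{(1-q)^2}+\frac{\alpha\varrho q}{(1-q)^3}\Big)+o(\varrho).
\end{align*}
Solving to first order in $\varrho$ gives
\[
p=\frac t{1+t}\Big(1+\varrho\lambda-\frac{\varrho t}{1-t^2}+o(\varrho)\Big),\qquad
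q=\frac t{\alpha+t}\big(1-\varrho(1+\alpha+t)+o(\varrho)\big).
\]
Therefore
\[
z(t)=\frac{(1+t)(\alpha+t)}t\Big\{1+\varrho\Big(1+\alpha+t-\lambda+\frac t{1-t^2}\Big)+o(\varrho)\Big\}.
\]

By the implicit function theorem, $tz(t)-(1+t)(\alpha+t)$ tends to zero with its first two derivatives on compact subsets of $[0,1)$. The function $(1+t)(\alpha+t)/t$ has a single critical point for $t>0$. It is a nondegenerate minimum at $t=\sqrt\alpha$, with value $\lambda_+$. The first critical point of $z(t)$ is therefore a minimum at $\sqrt\alpha+o(1)$, and
\[
E_*=\lambda_+\Big(1+\varrho\frac{\alpha^{3/2}}{1-\alpha}+o(\varrho)\Big)=\lambda_++(c_\alpha+o(1))\frac dn.
\]
At this point $a_jp\le2\sqrt\alpha/(1+\sqrt\alpha)+o(1)$ and $b_lq=1/(1+\sqrt\alpha)+o(1)$. Both are bounded away from $1$, so Lemma \ref{lem:sep} applies. Its error is $o(d/n)$.

Now use \eqref{eq:equiv} with $\lambda=\lambda_++(c_\alpha\pm\varepsilon)d/n$, for any fixed $\varepsilon>0$. This proves the expansion of $\lambda_{\max}(W)$ in probability over $U$ and $S$ jointly. Let $\varepsilon$ tend to zero sufficiently slowly. Markov's inequality for the conditional failure probability given $U$ then supplies a deterministic sequence of matrices with the required properties. The last assertion of the theorem follows because $d/n\gg\nu_+$.
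\end{proof}

\end{document}
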